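# Finite-Choice Logic Programming Under Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-choice logic program has two meanings: the solutions that can be built one fact at a time, and a least fixed point whose members are the program's minimal models. Martens, Simmons, and Arntzenius proved that these agree on models that are both finite and positive. They left open whether their algorithm still finds those models once its order of evaluation is restricted, in particular by the deduce-then-choose policy of their implementation.

We prove an agreement theorem for all minimal models and all orders of evaluation. Every scheduler reaches every minimal model by exactly one run, which is finite if the model is finite and may be transfinite otherwise. Fair schedulers need at most $\omega$ steps. A suitable deduce-then-choose scheduler needs at most $\omega^2$, and this bound is optimal. The bijection between successful runs and minimal models extends to monotone rules with mutually exclusive alternatives over any bounded-complete poset. We also prove the conjectured translation of non-ground answer set programs correct for safe normal programs. Finally, we show that deducing first can enlarge the search tree exponentially, and that for variable-free programs suitably chosen two-way branching removes this loss.

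## 1 Introduction

A generative program need not describe a finite object. A game world may extend without end, and a stream of test inputs may have no last element. The author of such a program should be able to say which outcomes are possible without knowing the order in which an interpreter will visit the rules.

Consider an endless road through plains and hills, with a castle on one of the hills. In finite-choice logic programming [Martens et al. 2025], we can write:

$$
\begin{aligned}
\mathit{cell}(\mathsf z)&\leftarrow\\
\mathit{cell}(\mathsf s(n))&\leftarrow \mathit{cell}(n)\\
\mathit{terrain}(n)\text{ is }\{\mathsf{plain},\mathsf{hill}\}&\leftarrow \mathit{cell}(n)\\
\mathit{castle}\text{ is? }n&\leftarrow \mathit{terrain}(n)\text{ is }\mathsf{hill}
\end{aligned}
$$

The third rule is *closed*: it lists all the values allowed for a cell. The fourth is *open*: it offers one location for the castle without forbidding others.

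The least fixed point of this program has uncountably many members, all infinite. Some place the castle. Others contain hills but decline every one of them, and are called *non-positive*. The order of evaluation matters too. An interpreter that finishes its deductions before making a choice will keep producing cells and will never, in finite time, assign a terrain.

### 1.1 The Limits of the Agreement Theorem

We refer to Martens et al. [2025] as MSA. Their Theorem 5.12 identifies the solutions reachable in finitely many steps with the finite, positive members of the least fixed point. Their Theorem 6.2 shows that these are exactly the positive databases that their nondeterministic algorithm may return. Neither theorem describes any model of the road program.

The algorithm also has a freedom that an implementation lacks. At each step it may work on any attribute that needs attention, whereas an implementation selects one attribute and backtracks only over its values. MSA conjecture that the selection loses no answers (their Section 6.2), that deduce-then-choose can reach every finite minimal model with suitable selections (Section 6.3), and that positivity can be dropped from Theorem 6.2 (Appendix C.1). They also conjecture that their translation of answer set programs is correct in the presence of variables (Section 3.3), and they propose extending the semantics to richer partial orders.

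### 1.2 Agreement Without Side Conditions

We first state the semantics over an arbitrary bounded-complete poset (Section 2). In that generality, any way of repeatedly dividing the search into exclusive and exhaustive cases reaches each minimal model exactly once, provided that runs may continue through limits (Section 3).

Our main result, Theorem 4.3, removes both finiteness and positivity from the agreement theorem and holds for each scheduler separately. It settles the three conjectures about the algorithm. It also implies that exhaustive fair search terminates exactly when all minimal models are finite (Section 4.3). We prove the conjecture about answer set programs for safe normal programs, allowing function symbols and infinite stable models (Section 4.4). We then determine the cost of deduce-then-choose, both in the length of runs and in the size of search trees (Section 5).

## 2 Programs, Solutions, and Choice Systems

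The definitions in Sections 2.1 and 2.2 are those of MSA, except that we allow infinite step sequences. We fix a countable signature.

### 2.1 Fact-Set Semantics

A *fact* $a\text{ is }v$ gives a ground *attribute* $a=p(\bar t)$ a ground term $v$ as its *value*. A *database* is a possibly infinite set of facts that gives each attribute at most one value. A *program* is a finite set of rules of the forms

$$
a\text{ is? }v\leftarrow F\quad\text{(open)},\qquad
a\text{ is }\{v_1,\dots,v_m\}\leftarrow F\quad\text{(closed, }m\ge1).
$$

Here $F$ is a finite list of premises $a'\text{ is }v'$. Rules may contain variables, and each variable of the head must occur in $F$. An attribute written alone has the value $\mathsf{unit}$, and as a head it is closed.

A *ground rule* is a variable-free instance of a rule. A database $S$ *enables* a ground rule if it contains the premises, and it then *offers* each fact listed in the head. A finite database enables only finitely many ground rules.

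**Definition 2.1 (Solutions).** A *step* leaves a database unchanged or adds an offered fact whose attribute has no value. A database is *derivable* if it is the union of a finite or infinite step sequence $\varnothing=S_0,S_1,\dots$.

A database *respects the closed rules* if the attribute of each enabled closed rule has one of the listed values. It is *saturated* if, in addition, the attribute of each enabled open rule has some value. A *solution* is a derivable, saturated database.

The solutions of MSA are the finite solutions in this sense.

**Lemma 2.2.** *A database $S$ is derivable if either:*

1. *each fact of $S$ belongs to a finite derivable subset of $S$; or*
2. *$S$ can be well-ordered so that each fact is offered by the set of its predecessors.*

*Proof.* We can replay derivations of finite subsets of $S$ one after another, skipping facts already present. Offers persist, and no conflict arises inside $S$. Since $S$ is countable, this proves case (1).

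In case (2), we establish condition (1) by induction along the well-order. A fact is offered by a rule with finitely many earlier premises. Replay finite derivations of those premises, and then add the fact if it is absent. ∎

### 2.2 Constraint Databases and Choice Sets

A subset of a poset is *compatible* if it has an upper bound. The poset is *bounded-complete* if it has a least element $\bot$ and every compatible subset has a join.

A *constraint* is $\mathsf{just}\,v$ or $\mathsf{noneOf}\,X$, where $X$ is a set of ground terms. Each $\mathsf{just}\,v$ is maximal, and

$$
\mathsf{noneOf}\,X\le\mathsf{noneOf}\,Y\iff X\subseteq Y,\qquad
\mathsf{noneOf}\,X\le\mathsf{just}\,v\iff v\notin X.
$$

A *constraint database* $D$ assigns a constraint $D[a]$ to each attribute. Under the pointwise order, constraint databases form a bounded-complete poset $\mathit{DB}$. We call $D$ *positive* if all its excluded sets $X$ are empty. We call it *finite* if all those sets are finite and $D[a]=\mathsf{noneOf}\,\varnothing$ for all but finitely many $a$.

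The *erasure* of $D$ is $D^-=\{a\text{ is }v: D[a]=\mathsf{just}\,v\}$. Every chain in $\mathit{DB}$ has a join, whose erasure is the union of the erasures.

**Definition 2.3 (Choice sets).** A *choice set* in a bounded-complete poset is a set $C$ of pairwise incompatible elements. We write ${\uparrow}C$ for the set of elements above some member of $C$, and put $C\le C'$ when ${\uparrow}C'\subseteq{\uparrow}C$.

Given choice sets $C_i$, let $\bigvee_i C_i$ consist of the joins of all compatible selections of one member from each $C_i$. Different selections have incompatible joins, so this is a choice set. It satisfies ${\uparrow}\bigvee_iC_i=\bigcap_i{\uparrow}C_i$, and is therefore the least upper bound.

### 2.3 Choice Systems

**Definition 2.4 (Choice systems).** A *choice system* over a bounded-complete poset is any set of rules $(U,H)$, where $U$ is upward closed and $H$ is a choice set. An element $D$ *enables* the rule if $D\in U$, and *obeys* it if $D\in{\uparrow}H$. A *model* obeys every rule that it enables. The immediate consequence operators are

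$$
\tau(D)=\{D\}\vee\bigvee\{H: D\text{ enables }(U,H)\},\qquad
\mathcal T(C)=\bigcup_{D\in C}\tau(D).
$$

Enabling and obeying both persist as $D$ grows. The formula for joins gives

$$
{\uparrow}\tau(D)=\{E\ge D: E\text{ obeys every rule that }D\text{ enables}\}.\tag{1}
$$

Thus every model above $D$ belongs to ${\uparrow}\tau(D)$. Moreover, $D$ is a model exactly when $D\in\tau(D)$, or equivalently $\tau(D)=\{D\}$. The set $\mathcal T(C)$ is a choice set because incompatibility persists upward.

A program $P$ defines a choice system over $\mathit{DB}$. A ground rule with premises $F$ has $U=\{D:F\subseteq D^-\}$. Its choice set is

$$
\{(a\mapsto\mathsf{just}\,v),\ (a\mapsto\mathsf{noneOf}\,\{v\})\}
\quad\text{or}\quad
\{(a\mapsto\mathsf{just}\,v_i):1\le i\le m\},
$$

according as it is open or closed, with all other attributes at $\bot$. The resulting operators are MSA's $\tau_P$ and $\mathcal T_P$.

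**Example 2.5.** Products of bounded-complete posets are bounded-complete, so we may add attributes with values in $[0,\infty]$. The condition that an infinite sum of these attributes is at least $1$ is upward closed, and may serve as a premise. Choice systems therefore accommodate lattice values and monotone aggregation alongside choice.

**Lemma 2.6.** *Suppose that a choice set $C$ consists of models and that ${\uparrow}C$ contains every model. Then $C$ is the least fixed point $\operatorname{lfp}\mathcal T$, and its members are exactly the minimal models.*

*Proof.* Since its members are models, $\mathcal T(C)=C$. Let $C'$ be any fixed point and let $E\in C'$. Then $E\in\tau(D)$ for some $D\in C'$. Since $D\le E$, pairwise incompatibility gives $D=E$. Hence $E$ is a model and lies in ${\uparrow}C$, so $C\le C'$.

The second claim holds because every model is above a member of $C$, and distinct members are incomparable. ∎

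## 3 Searching for the Least Fixed Point

Throughout this section, we fix an arbitrary choice system.

### 3.1 Splits, Strategies, and Runs

**Definition 3.1 (Splits).** A *split* of $D$ is a choice set $C$ whose members are strictly above $D$ and such that every model above $D$ belongs to ${\uparrow}C$.

Every non-model $D$ has a split, namely $\tau(D)$. Another is $\{D\}\vee H$, for any rule $(U,H)$ that $D$ enables but does not obey. A split may also omit a case known to contain no model, as a solver with lookahead or learning would.

**Definition 3.2 (Strategies and runs).** A *strategy* assigns a split of $D_\alpha$ to each strictly increasing, ordinal-indexed sequence $(D_\beta)_{\beta\le\alpha}$ that ends in a non-model. A *run* of length $\alpha$ is a sequence $(D_\beta)_{\beta\le\alpha}$ such that:

- $D_0=\bot$;
- for $\beta<\alpha$, the element $D_\beta$ is not a model, and $D_{\beta+1}$ belongs to the split assigned to $(D_\gamma)_{\gamma\le\beta}$;
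- $D_\lambda=\bigvee_{\beta<\lambda}D_\beta$ at each limit $\lambda\le\alpha$.

The run's *result* is $D_\alpha$, and the run is *successful* if its result is a model.

**Theorem 3.3 (Independence of the strategy).** *The operator $\mathcal T$ has a least fixed point, which consists of the minimal models and has a member below every model. For every strategy, taking results is a bijection from its successful runs to $\operatorname{lfp}\mathcal T$.*

*Proof.* Fix a strategy, and let $C$ be the set of results of its successful runs.

Consider two different successful runs. Neither extends the other, since runs stop at models. Their first disagreement cannot occur at zero or at a limit, so it occurs at a successor. There they take different members of the same split, and so their results are incompatible. Hence $C$ is a choice set, and taking results is injective.

Now let $N$ be a model. We construct a run below $N$, beginning at $\bot$. At a non-model below $N$, the assigned split has a member below $N$, and we take it. At a limit, the preceding elements are bounded by $N$, so their join exists and is below $N$. A strictly increasing sequence in a set cannot continue through all ordinals. The construction therefore stops, and it can stop only at a model. Thus $N\in{\uparrow}C$, and Lemma 2.6 applies. ∎

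**Example 3.4.** The alternatives must be exclusive. Over sets of atoms, take the two unconditional rules $p\vee q$ and $p$. A search that branches on the first may choose $q$ and then deduce $p$, ending at the non-minimal model $\{p,q\}$.

### 3.2 Fairness

**Definition 3.5.** A choice system is *finitary* if each rule enabled by the join of a chain $D_0\le D_1\le\cdots$ is enabled by some $D_n$. A strategy is *fair* if, whenever all finite prefixes of $D_0,D_1,\dots$ are runs, each rule enabled by some $D_n$ is obeyed by some $D_m$.

Programs define finitary systems, since their rules have finitely many premises.

**Theorem 3.6.** *In a finitary system, every run of a fair strategy has length at most $\omega$, and those of length $\omega$ are successful. Moreover,*

$$
\operatorname{lfp}\mathcal T=\bigvee_{n<\omega}\mathcal T^n(\{\bot\}).
$$

*Proof.* Suppose that a run of a fair strategy reaches $D_\omega$. A rule enabled there is enabled at a finite stage, and so is obeyed at a finite stage. Thus $D_\omega$ is a model and the run ends.

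Let $C$ be the displayed join. A member $E$ of $C$ is the join of a compatible selection $D_n\in\mathcal T^n(\{\bot\})$. We have $D_{n+1}\in\tau(D')$ for some $D'\in\mathcal T^n(\{\bot\})$. Both $D'$ and $D_n$ are below $E$, so they are equal. The $D_n$ therefore form a chain in which $D_{n+1}$ obeys every rule enabled by $D_n$. Since the system is finitary, $E$ is a model.

Conversely, by (1) and induction, every model belongs to every ${\uparrow}\mathcal T^n(\{\bot\})$, and hence to ${\uparrow}C$. Apply Lemma 2.6. ∎

## 4 Agreement of the Three Semantics

We now return to a program $P$. Two things remain to be shown. We must connect runs with step sequences, and we must show that finite models have finite runs. The latter is not automatic, since even a single constraint $\mathsf{just}\,v$ has infinite ascending chains below it.

### 4.1 Schedulers

Let $O_a(D)$ be the set of values offered for $a$ by enabled open rules. Say that $a$ is *restricted* if some closed rule for $a$ is enabled, and in that case let $K_a(D)$ be the intersection of the value sets of all such rules. These notions depend only on $D^-$, so we also apply them to sets of facts.

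The *options* for $a$ at $D$ are as follows.

| $D[a]$ | Condition | Options |
|---|---|---|
| $\mathsf{just}\,v$ | $a$ restricted and $v\notin K_a(D)$ | none |
| $\mathsf{just}\,v$ | otherwise | $\mathsf{just}\,v$ |
| $\mathsf{noneOf}\,X$ | $a$ restricted | $\mathsf{just}\,v$ for $v\in K_a(D)\setminus X$ |
| $\mathsf{noneOf}\,X$ | $a$ unrestricted | $\mathsf{just}\,v$ for $v\in O_a(D)\setminus X$, and $\mathsf{noneOf}(X\cup O_a(D))$ |

Options are pairwise incompatible. A closed rule is obeyed by taking a listed value, and an open rule by taking any value or excluding the offered one. Consequently, for $E\ge D$,

$$
E\text{ obeys all rules for }a\text{ enabled by }D
\iff E[a]\text{ is above an option for }a\text{ at }D.\tag{2}
$$

Thus the members of $\tau_P(D)$ are obtained by taking one option for every attribute.

We call $D$ *failed* if some attribute has no option, that is, if $\tau_P(D)=\varnothing$. By (1), failure persists upward. An attribute is *pending* if its set of options differs from $\{D[a]\}$, and *forced* if it is pending and has exactly one option. A forced attribute always falls under the third row of the table. Models are exactly the constraint databases with no pending attribute.

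**Definition 4.1 (Schedulers).** A *scheduler* is a strategy that returns $\varnothing$ at a failed database. At any other non-model $D$, it selects a pending attribute $a$, possibly depending on the history, and returns

$$
\{D[a:=c]:c\text{ is an option for }a\}.
$$

These sets are splits by (2) and the table. The finite runs of schedulers are the executions of the algorithm in Section 6.1 of MSA: the scheduler selects the attribute, and the run selects the constraint. A scheduler given only on finite histories can be extended arbitrarily to longer ones.

### 4.2 The Agreement Theorem

**Definition 4.2 (Completion).** The *completion* of a database $S$ is the constraint database

$$
\widehat S[a]=\begin{cases}
\mathsf{just}\,v&\text{if }(a\text{ is }v)\in S,\\
\mathsf{noneOf}\,O_a(S)&\text{if }a\text{ has no value in }S.
\end{cases}
$$

For the road program, completing a landscape without a castle records that the castle stands on none of its hills.

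**Theorem 4.3 (Agreement).** *For every program $P$, scheduler $s$, and constraint database $M$, the following are equivalent:*

1. *$M\in\operatorname{lfp}\mathcal T_P$.*
2. *$M=\widehat S$ for a derivable database $S$ that respects the closed rules.*
3. *$M$ is the result of a successful run of $s$.*

*When these hold, $S=M^-$ and the run is unique. Furthermore:*

- *$M$ is positive if and only if $S$ is a solution.*
- *$M$, $S$, and the run are either all finite or all infinite. If they are finite, the length of the run is at most the number of facts offered by $S$.*
- *If $s$ is fair, the run has length at most $\omega$.*

*Proof.* Theorem 3.3 gives the equivalence of (1) and (3), and uniqueness. Theorem 3.6 gives the last claim.

We use two observations that follow directly from the definitions. If $S$ respects the closed rules, then $\widehat S$ is a model. If $N$ is a model, then $N^-$ respects the closed rules and $\widehat{N^-}\le N$. In particular, every minimal model is the completion of its erasure.

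*From (1) and (3) to (2).* It remains to show that $M^-$ is derivable. Limit stages of the run introduce no new facts. Each successor stage introduces at most one, and that fact is offered by the facts already present. Ordering facts by their appearance gives condition (2) of Lemma 2.2.

*From (2) to (1).* Since $\widehat S$ is a model, some $N\in\operatorname{lfp}\mathcal T_P$ satisfies $N\le\widehat S$. We prove $S\subseteq N^-$ by induction along a step sequence for $S$.

Suppose that a step adds $a\text{ is }v$. By induction, $N$ enables the rule offering this fact, and therefore obeys it. If the rule is closed, $N$ gives $a$ a value. If it is open, $N$ gives $a$ a value or excludes $v$. But $N[a]\le\mathsf{just}\,v$, so in either case $N[a]=\mathsf{just}\,v$. Hence $N^-=S$, and $N=\widehat S$.

*Positivity.* The completion $\widehat S$ is positive exactly when each attribute with $O_a(S)\ne\varnothing$ has a value. This is the remaining condition for saturation.

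*Finiteness.* We charge each step of the run to a fact offered by $S$. A step that assigns $v$ to $a$ is charged to $a\text{ is }v$, which belongs to $S$. Any other step excludes some offered value $v$ of $a$ for the first time. It is charged to $a\text{ is }v$, which cannot belong to $S$. No fact is charged twice.

Thus a finite $S$ gives a finite run with the stated bound. A finite run has a finite result, since the options at a finite database exclude only finite sets. A finite $M$ has a finite erasure. ∎

Restricting to finite, positive $M$ recovers Theorems 5.12 and 6.2 of MSA. Restricting only to finite $M$ proves the conjecture in their Appendix C.1. Since $s$ is arbitrary, no selection of attributes loses a finite answer, even if it is systematically biased.

### 4.3 Termination of Exhaustive Search

The *search tree* of a strategy is the tree of its finite runs. For a scheduler it is finitely branching. By Theorem 4.3, breadth-first traversal of the tree of any computable scheduler lists each finite minimal model exactly once.

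There is a computable fair scheduler. Among the enabled ground rules that are not obeyed, take one that became enabled earliest and select its attribute. By (2), this attribute is pending and the step makes the rule obeyed. Only finitely many rules are enabled by any finite stage, so none waits forever.

**Theorem 4.4 (Termination).** *For every program, the following are equivalent:*

1. *All minimal models are finite.*
2. *Some scheduler has a finite search tree.*
3. *Every fair scheduler has a finite search tree.*

*Proof.* Fair schedulers exist, so (3) implies (2). A scheduler with a finite tree has only finite runs, so (2) implies (1) by Theorem 4.3.

If a fair scheduler has an infinite tree, König's lemma gives an infinite path. Its join exists in $\mathit{DB}$ and completes it to a run of length $\omega$. This run is successful by Theorem 3.6, and its result is an infinite minimal model by Theorem 4.3. ∎

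In particular, fair search detects an empty least fixed point in finite time. Also, every program with infinitely many solutions has an infinite minimal model. The finite agreement theorem therefore never describes the whole least fixed point of such a program.

### 4.4 Simulating Non-Ground Answer Set Programming

A *normal program* $\Pi$ is a finite set of rules

$$
p\leftarrow p_1,\dots,p_n,\neg q_1,\dots,\neg q_m,
$$

whose atoms may contain variables and function symbols. It is *safe* if each variable of a rule occurs in some $p_i$. For a set $X$ of ground atoms, the reduct $\Pi^X$ contains $p\leftarrow p_1,\dots,p_n$ for each ground instance with no $q_j$ in $X$. The set $X$ is *stable* if it is the least model of $\Pi^X$ [Gelfond and Lifschitz 1988].

Write $B$ for the premises $p_1\text{ is }\mathsf{tt},\dots,p_n\text{ is }\mathsf{tt}$. MSA's translation $\langle\Pi\rangle$ replaces the rule above by

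$$
\begin{aligned}
q_j\text{ is? }\mathsf{ff}&\leftarrow B,\ q_1\text{ is }\mathsf{ff},\dots,q_{j-1}\text{ is }\mathsf{ff}\qquad(1\le j\le m),\\
p\text{ is }\{\mathsf{tt}\}&\leftarrow B,\ q_1\text{ is }\mathsf{ff},\dots,q_m\text{ is }\mathsf{ff}.
\end{aligned}
$$

Safety ensures that every head variable occurs in a premise.

**Theorem 4.5.** *For a safe normal program $\Pi$, the map $S\mapsto\{p:(p\text{ is }\mathsf{tt})\in S\}$ is a bijection from the solutions of $\langle\Pi\rangle$ to the stable models of $\Pi$. Finite solutions correspond exactly to finite stable models.*

The proof is in Appendix A. By Theorem 4.3, all stable models therefore correspond to positive members of one least fixed point.

Unlike the absence of models, the absence of solutions cannot be detected by search.

**Corollary 4.6.** *Deciding whether a program has a possibly infinite solution is $\Sigma^1_1$-complete.*

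*Proof.* It is an arithmetical property of a sequence of finite databases that it is a step sequence from $\varnothing$ with saturated union. This gives membership.

Marek et al. [1994] proved that deciding whether a finite normal program with function symbols has a stable model is $\Sigma^1_1$-complete. To make such a program safe, define a fresh predicate $\mathit{dom}$ by Horn rules that generate its Herbrand universe, and add a premise $\mathit{dom}(x)$ for each variable. This only adds the $\mathit{dom}$ atoms to each stable model. Now apply Theorem 4.5. ∎

## 5 Deduce, Then Choose

A step on a forced attribute is a *deduction*, and any other step is a *choice*. A scheduler is *deduce-then-choose* if, at databases that have not failed, it selects a forced attribute whenever one exists.

### 5.1 Completeness

Theorem 4.3 answers the question in Section 6.3 of MSA, and it shows that no care is needed in selecting attributes.

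**Corollary 5.1.** *Every deduce-then-choose scheduler reaches every finite minimal model by exactly one finite run.*

The implementation's preference for positive constraints only orders the children in the search tree, so it does not affect this conclusion. For infinite models, deducing first can conflict with fairness. We can measure the conflict exactly.

**Theorem 5.2.** *Every program has a deduce-then-choose scheduler whose runs have length at most $\omega^2$. There is a program with solutions for which every successful run of every deduce-then-choose scheduler has length at least $\omega^2$.*

*Proof.* For the upper bound, number the attributes and the ground rules by natural numbers. Select the first forced attribute if there is one. Otherwise select the attribute of the first rule that is enabled and not obeyed.

Suppose that $\omega$ consecutive deductions pass through $E_0,E_1,\dots$ with join $E$. We claim that no attribute $a$ is forced at $E$. Otherwise $a$ has no value at $E$, so it was never selected in this block and its constraint is constant throughout. It is restricted from some $E_n$ onward. The sets $K_a(E_n)$ are then finite and decreasing, with intersection $K_a(E)$, so they eventually equal $K_a(E)$. Thus $a$ is forced at all sufficiently late $E_n$. Each subsequent deduction must assign a different attribute numbered before $a$, which is impossible.

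Every block of consecutive deductions therefore has length at most $\omega$. A run with finitely many choices has length below $\omega^2$. In any other run, the positions of the first $\omega$ choices have a supremum $\lambda\le\omega^2$.

A rule $r$ enabled at $D_\lambda$ is enabled before $\lambda$. If $D_\lambda$ did not obey $r$, each sufficiently late choice before $\lambda$ would make a rule numbered no later than $r$ obeyed for the first time. This too is impossible. Hence $D_\lambda$ is a model, and the run ends there.

For the lower bound, take

$$
\begin{aligned}
\mathit{stage}(\mathsf z)&\leftarrow\\
\mathit{tick}(n,\mathsf z)&\leftarrow\mathit{stage}(n)\\
\mathit{tick}(n,\mathsf s(m))&\leftarrow\mathit{tick}(n,m)\\
c(n)\text{ is }\{\mathsf{tt},\mathsf{ff}\}&\leftarrow\mathit{stage}(n)\\
\mathit{stage}(\mathsf s(n))&\leftarrow c(n)\text{ is }x.
\end{aligned}
$$

Every assignment of truth values to the $c(n)$, for numerals $n$, determines a solution. Every model gives each $c(n)$ a value.

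In a successful deduce-then-choose run, let $\gamma_n$ be the position at which $c(n)$ is selected. It has two options, so nothing is forced there. All facts $\mathit{tick}(n,m)$ are therefore present. No fact $\mathit{tick}(n+1,m)$ is present, since these depend on $c(n)$. Each step adds at most one fact, so $\gamma_{n+1}\ge\gamma_n+\omega$. The run has length at least $\omega^2$. ∎

### 5.2 The Size of the Search Tree

All schedulers have the same successful leaves, but their numbers of failed leaves can differ. A deduction does not branch, so one might expect that making it early is harmless. However, a deduction may enable an open rule and so add options to another attribute. The search may then repeat the same work under each of them.

**Theorem 5.3.** *For each $n\ge1$ there is a variable-free program with $O(n^2)$ symbol occurrences for which some scheduler's search tree has $(n+1)(n+2)/2$ leaves, while every deduce-then-choose scheduler's tree has at least $2^n$.*

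The repetition can be avoided by testing one value at a time.

**Definition 5.4 (Two-way strategies).** A *two-way strategy* returns $\varnothing$ at a failed database. At any other non-model $D$, it selects a pending attribute $a$, with $D[a]=\mathsf{noneOf}\,X$, and an option $\mathsf{just}\,v$. If $a$ is forced, it makes the deduction. Otherwise it returns

$$
\{D[a:=\mathsf{just}\,v],\ D[a:=\mathsf{noneOf}(X\cup\{v\})]\}.
$$

Every other option for $a$ is above $\mathsf{noneOf}(X\cup\{v\})$. This set is therefore a split, and Theorem 3.3 applies.

**Theorem 5.5.** *Every variable-free program has a two-way strategy that deduces whenever it can and whose search tree has no more leaves than that of any scheduler or any other two-way strategy.*

Both proofs are in Appendix B. The first uses a deduction that gives many attributes two equivalent ways of being false. The second shows that, with two-way branching, a deduction can be moved to the root without adding leaves. Theorem 5.5 does not say that the best choices can be found efficiently.

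## 6 Related Work

The language, the lattice of choice sets, the algorithm, and the translation of answer set programs are due to Martens et al. [2025]. So is the identification of the least fixed point with the minimal models over $\mathit{DB}$. Their soundness proof already uses pairwise incompatibility to compare a run with a model.

The closest precedent for Theorem 3.3 is Theorem 5.3 of Bárány et al. [2014]. For generative Datalog, it puts the maximal paths of a fair chase tree in bijection with the possible outcomes, including infinite ones. Following a given model down the tree is a standard chase argument, and we use it here. Grohe et al. [2020] prove independence of the chase order with continuous distributions. Our theorem covers arbitrary bounded-complete orders, infinitary premises, and unfair strategies. Its application to programs also has to account for open rules, whose alternatives grow during a run.

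For deterministic rules, independence of the evaluation order is the subject of chaotic iteration [Apt 1999]. Rounds and Zhang [2001] develop disjunctive logic programming over algebraic domains without requiring exclusive alternatives. A family of models with exactly one member below each model is an order-theoretic instance of the multi-initial families of Diers [1980].

Liu et al. [2010] characterize answer sets by forward-chaining computations. Lefèvre et al. [2015, Theorem 2] give such a characterization for safe function-free programs in which propagation precedes choice. These results anticipate the method of Theorem 4.5, though they concern different procedures. The hardness in Corollary 4.6 is inherited from Marek et al. [1994].

Hwang and Mitchell [2005] separate two-way from many-way branching exponentially for constraint satisfaction, and two-way branching comes from that literature. Theorem 5.3 compares two many-way searches. Its gap arises solely from the requirement to deduce first.

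## 7 Conclusion

We have shown that step sequences, the least fixed point, and the runs of any one scheduler describe the same minimal models, without assuming finiteness or positivity. Finite models are always reached in finitely many steps. For infinite models, fairness gives the bound $\omega$, and the best general bound under deduce-then-choose is $\omega^2$.

Several questions about cost remain. Our bounds count steps and leaves rather than running time. Theorem 3.3 also shows that an exhaustive search by splits cannot skip the non-positive minimal models, however many there are. It would be useful to identify classes of programs whose solutions can be enumerated without visiting them.

## A Correctness of the Non-Ground Translation

We prove Theorem 4.5. By safety, each translated rule contains all the variables of its source rule, so their ground instances correspond.

For a set $X$ of ground atoms, define a database $S_X$ as follows. It contains $p\text{ is }\mathsf{tt}$ for each $p\in X$. It also contains $q_j\text{ is }\mathsf{ff}$ whenever a ground rule of $\Pi$ has $p_1,\dots,p_n\in X$ and $q_1,\dots,q_j\notin X$.

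*Saturation.* If $S_X$ enables the open rule for $q_j$, then all $p_i$ belong to $X$ and $q_1,\dots,q_{j-1}$ do not. Hence $q_j$ has a value in $S_X$, whether or not it belongs to $X$. The closed rule is enabled exactly when all $p_i$ belong to $X$ and no $q_j$ does. Thus $S_X$ is saturated if and only if $X$ is closed under $\Pi^X$.

*Every solution has the form $S_X$.* Let $S$ be a solution, and let $X$ be its set of atoms with value $\mathsf{tt}$. Every other fact of $S$ has the form $q_j\text{ is }\mathsf{ff}$ and was offered by an open rule. The premises of that rule and the consistency of $S$ show that the fact belongs to $S_X$.

Conversely, suppose that a ground rule has all $p_i\in X$ and $q_1,\dots,q_j\notin X$. By induction on $k\le j$, the open rule for $q_k$ is enabled in $S$. Saturation gives $q_k$ a value, which must be $\mathsf{ff}$. Therefore $S=S_X$, which also proves injectivity.

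*Solutions give stable models.* If $S_X$ is a solution, then $X$ is closed under $\Pi^X$. Each fact $p\text{ is }\mathsf{tt}$ in its step sequence is added by a closed rule with all $q_j\notin X$, whose positive premises were added earlier. By induction, $p$ belongs to the least model of $\Pi^X$. Hence $X$ equals that least model.

*Stable models give solutions.* If $X$ is stable, then $S_X$ is saturated. We check condition (1) of Lemma 2.2, first for the facts $p\text{ is }\mathsf{tt}$, by induction on the stage at which $p$ enters the least model of $\Pi^X$.

Take a ground rule that derives $p$ at that stage. Replay finite derivations, inside $S_X$, of its positive premises. Use its open rules to add $q_1\text{ is }\mathsf{ff},\dots,q_m\text{ is }\mathsf{ff}$, and its closed rule to add $p\text{ is }\mathsf{tt}$, skipping facts already present. All these facts belong to $S_X$. For a fact $q_j\text{ is }\mathsf{ff}$ of $S_X$, apply the same procedure to its witnessing rule and stop at $q_j$.

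*Finiteness.* If $X$ is finite, safety leaves only finitely many ground rules with all positive premises in $X$. Hence $S_X$ is finite. The converse is immediate. ∎

## B Search Trees

### B.1 The Exponential Gap

To prove Theorem 5.3, treat $0,\dots,n+1$ as constants and take the program

$$
\begin{aligned}
d\text{ is }\{\mathsf{tt}\}&\leftarrow\\
a_0\text{ is }\{\mathsf{tt}\}&\leftarrow\\
a_j\text{ is? }\mathsf{tt}&\leftarrow &&(1\le j\le n)\\
a_j\text{ is? }\mathsf{ff}&\leftarrow d\text{ is }\mathsf{tt}&&(1\le j\le n)\\
b_i\text{ is }\{i+1,\dots,n+1\}&\leftarrow a_i\text{ is }\mathsf{tt}&&(0\le i\le n)\\
a_j\text{ is }\{\mathsf{tt}\}&\leftarrow b_i\text{ is }j&&(0\le i<j\le n)\\
b_i\text{ is }\{0\}&\leftarrow b_i\text{ is }n+1&&(0\le i\le n).
\end{aligned}
$$

*A small tree.* Never select $d$. For $i=n,\dots,1$, select $a_i$, whose options are $\mathsf{just}\,\mathsf{tt}$ and $\mathsf{noneOf}\{\mathsf{tt}\}$. In the first branch, select $b_i$. All $n+1-i$ children fail: the value $n+1$ violates the last rule, and each other value $j$ requires a value already excluded for $a_j$. In the second branch, continue with $i-1$. Finally deduce $a_0$ and select $b_0$, whose children fail in the same way. The number of leaves is

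$$
\sum_{i=0}^n(n+1-i)=\frac{(n+1)(n+2)}2.
$$

*Deduce-then-choose trees.* Call a constraint database an *$i$-state* if:

- $d$ has value $\mathsf{tt}$;
- there is a chain $0=i_0<\dots<i_k=i$ such that each $a_{i_l}$ has value $\mathsf{tt}$, and $b_{i_l}$ has value $i_{l+1}$ for $l<k$;
- every other $a_j$ is at $\bot$, $\mathsf{just}\,\mathsf{ff}$, or $\mathsf{noneOf}\{\mathsf{tt},\mathsf{ff}\}$;
- all remaining attributes are at $\bot$.

Such a state has not failed. Its pending attributes are $b_i$ and the $a_j$ at $\bot$, and each of the latter has three options. Its *slack* is the number of $j>i$ with $a_j$ at $\bot$.

We show that an $i$-state of slack $u$ has at least $2^u$ leaves below it, by induction on the height of its finite subtree.

If the scheduler selects some $a_j$, the options $\mathsf{just}\,\mathsf{ff}$ and $\mathsf{noneOf}\{\mathsf{tt},\mathsf{ff}\}$ give two $i$-states of slack at least $u-1$. Together they contribute at least $2^u$ leaves.

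If it selects $b_i$, consider a value $j$ with $a_j$ at $\bot$. In that child, $a_j$ is the only forced attribute, so the next step gives a $j$-state. The $u$ such values give states of slack $0,\dots,u-1$. The value $n+1$ contributes another leaf, for a total of at least $1+\sum_{t<u}2^t=2^u$.

Every deduce-then-choose scheduler begins by deducing $d$ and $a_0$ in some order. This gives a $0$-state of slack $n$. ∎

### B.2 Optimality with Two-Way Branching

We prove Theorem 5.5. Only finitely many constraint databases mention just the attributes and values of a given variable-free program, so all the trees below are finite. Let $L(D)$ be the least number of leaves in a fully expanded tree of two-way moves rooted at $D$.

*Two-way moves simulate schedulers.* Excluding a value changes no facts. It removes that value from the attribute's options and leaves all other options unchanged. A scheduler step with $k\ge2$ options can therefore be replaced by $k-1$ successive two-way choices, followed by a deduction in the last branch if the attribute is restricted. This produces the same $k$ databases. Hence every scheduler's tree has at least $L(\bot)$ leaves.

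*Deductions can be made first.* Suppose that $D$ has not failed and that $a$ is forced to $v$. We claim that

$$
L(D[a:=\mathsf{just}\,v])\le L(D).\tag{3}
$$

Take an optimal tree at $D$. The only possible move on $a$ in this tree is the deduction of $v$. At each node $E$, the constraint $E[a]$ is therefore $D[a]$ or $\mathsf{just}\,v$. Put $E'=E[a:=\mathsf{just}\,v]$, so that $E\le E'$. Let $\ell(E)$ be the number of leaves in the subtree at $E$. We prove $L(E')\le\ell(E)$ by induction from the leaves.

If $E'$ has failed, then $L(E')=1$. Assume that it has not, so that $E$ has not failed either. If $E$ is a model, then $E'=E$ and both sides are $1$. If the move at $E$ is on $a$, its child is $E'$, and the induction hypothesis applies.

Otherwise the move concerns an attribute $b\ne a$ and a value $w$. Let $E_1$ be the child that assigns $w$. If the move is a choice, let $E_0$ be the child that excludes $w$. If the move is a deduction, then $b$ is restricted at $E$, so its options can only shrink. Since $E'$ has not failed, $b$ is then forced to $w$ at $E'$ as well. There are two cases.

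- **$\mathsf{just}\,w$ is an option for $b$ at $E'$.** Make the move on $b$ and $w$ there. Its children are $E_1'$ and possibly $E_0'$, the latter only if the original move was a choice. The induction hypothesis gives $L(E')\le\ell(E)$.
- **$\mathsf{just}\,w$ is not an option for $b$ at $E'$.** The original move was then a choice. Since offers persist, $b$ must be restricted at $E'$, with $w\notin K_b(E')$. The databases $E'$ and $E_0'$ differ only in whether $w$ is explicitly excluded for $b$. This affects no option at this or any later node, and the difference disappears when $b$ receives a value. Thus $L(E')=L(E_0')\le\ell(E_0)\le\ell(E)$.

Taking $E=D$ proves (3).

Now use the strategy that makes a deduction whenever one is available, and otherwise makes a move attaining $L$. By (3) and induction from the leaves, its tree has at most $L(\bot)$ leaves. ∎
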